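\documentclass[11pt]{article}
\usepackage[top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathcal B}
\newcommand{\NN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sign}{sign}

\title{Generative Models with Entropies Collapsing\\ under Self-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent At stationary points of learning, the ELBO of many generative models is a sum of entropies, so that fitting sampling noise costs a model entropy. We determine how fast this cost accumulates when each generation of a model is trained on $N$ samples of the previous one. For discrete data and any model with freely learned pairwise interactions, the expected entropy after $t$ generations is at most $17N/t$, and the model becomes a point mass after at most $29N$ generations on average. Both bounds are optimal up to constants. Neither depends on the dimension $D$, on the original data, or on the rest of the architecture. For Boltzmann machines with interactions of order $d$, the largest possible expected entropy is $(N/t)^{1/(d-1)}$ up to logarithmic factors. We also find how much real data prevents the collapse. With $m$ real points per generation, the time-averaged entropy per observable vanishes unless $m+N/t$ is at least of order $\min\{N,D^{d-1}\}$, while for Boltzmann machines order $D^{d-1}\log N$ suffices. All bounds hold for finite $N$ and arbitrary data distributions. The pairwise bounds and the necessary amount of real data apply to mixtures of Boltzmann machines at every stationary point of the ELBO and for every variational family.
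\end{abstract}

\section{Introduction}\label{SecIntro}

Let $p_\Theta(z,x)$ be a generative model with latents $z$ and $D$ observables $x$. Given data $x^{(1)},\dots,x^{(N)}$ and variational distributions $q^{(n)}_\Phi$, the model is trained by raising the evidence lower bound (ELBO)
\begin{equation}
\FF(\Phi,\Theta)=\frac1N\sum_n\Big(\E_{q^{(n)}_\Phi}\log p_\Theta(z,x^{(n)})+\HH[q^{(n)}_\Phi]\Big),
\end{equation}
where $\HH$ denotes entropy in nats. Building on \citet{Damm} and \citet{LW}, \citet{Warnken} proved for a list of models, including exponential family mixtures with constant base measure, that every stationary point satisfies
\begin{equation}\label{EqnSum}
\FF(\Phi,\Theta)=\frac1N\sum_n\HH[q^{(n)}_\Phi]-\HH[p_\Theta(z)]-\E_{\bar q_\Phi}\HH[p_\Theta(x\,|\,z)],\qquad \bar q_\Phi=\frac1N\sum_n q^{(n)}_\Phi .
\end{equation}
They suggest using such identities to analyze learning, and we follow this suggestion. At fixed variational entropy, Eqn.~\ref{EqnSum} says that whatever a model gains in ELBO by fitting noise, it loses in entropy. If the model then produces the training data of its successor, the losses add up. The resulting degeneration is known as \emph{model collapse} \citep{Shumailov,Alemohammad}.

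\begin{definition}[Self-Training]\label{DefLoop}
Fix a distribution $p^*$ of real data and integers $N\ge2$ and $0\le m\le N/2$. Set $p_0=p^*$. Given generations $0,\dots,t$, draw $N$ independent points, $m$ from $p^*$ and $N-m$ from $p_t$. Let $\hat p_{t+1}$ be their empirical distribution, and let $p_{t+1}$ be the distribution of $x$ under the model trained on them. Training may be randomized and may depend on earlier generations. We write $\E_t$ for the expectation given generations $0,\dots,t$, and
\[
h_t=\E\,\HH[p_t],\qquad M_t=m+N/t .
\]
\end{definition}

\noindent Observables are binary unless stated otherwise. Categorical data are covered through one-hot coding. We prove three main results.

First, if a model has freely learned pairwise interactions and $m=0$, then for all $D$ and $p^*$
\begin{equation}\label{EqnMainA}
h_t\le 17\,N/t
\end{equation}
(Prop.~\ref{PropPair}). However much entropy the real data had, only $O(N/t)$ nats are left.

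Second, interactions of higher order change the exponent. For Boltzmann machines of order $d\ge2$ and $m=0$, there are constants $\kappa_d,K_d>0$ such that
\begin{equation}\label{EqnMainB}
\kappa_d\Big(\frac{N}{t\log N}\Big)^{\frac1{d-1}}\ \le\ \sup_{D,\,p^*}h_t\ \le\ K_d\Big(\frac Nt\Big)^{\frac1{d-1}}\log^2N
\end{equation}
whenever $K_d\log^2N\le t\le\kappa_dN/\log N$ (Props.~\ref{PropBM}, \ref{PropPair} and \ref{PropRate}).

Third, there is a threshold for the amount of real data. As $D\to\infty$,
\begin{equation}\label{EqnMainC}
\begin{aligned}
M_T\ll\min\{N,D^{d-1}\}\quad&\Longrightarrow\quad \frac1T\sum_{t=1}^Th_t=o(D),\\
M_T\gg D^{d-1}\log N\quad&\Longrightarrow\quad \min_{t\le T}h_t\ge\HH[p^*]-o(D).
\end{aligned}
\end{equation}
The first implication holds for every model with freely learned interactions of order $d$ (Prop.~\ref{PropReal}), and the second for Boltzmann machines (Prop.~\ref{PropBM}). For large training sets and long horizons, the threshold thus concerns the number of real points, up to a factor $\log N$, and not their fraction.

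The closest earlier work is by \citet{Jangjoo}. For exponential families, they show that the sufficient statistics are martingales and are eventually absorbed. In a diffusion approximation with a fixed model and invertible Fisher information, they find that the entropy falls at a rate proportional to the number of parameters, in line with the classical bias of maximum entropy fits \citep{Macke}. They also find that a single real point per generation can prevent absorption. Eqn.~\ref{EqnMainC} shows that retaining a constant amount of entropy per observable takes many more. Their approximation does not give bounds such as (\ref{EqnMainA}), because a high-dimensional model can reach the boundary of its family in the first generation.

Finite-sample collapse rates are known for unrestricted discrete distributions and for some univariate families \citep{Seddik,Suresh}. \citet{Borkar} proves collapse, without a rate, when $p_t$ itself is a martingale. \citet{Bertrand} prove local stability for a large enough fraction of real data, and \citet{Kazdan} and \citet{Bakshi} study the role of its absolute amount in other settings. We know of no earlier dimension-free entropy bound for models with interactions, and of no earlier version of (\ref{EqnMainC}).

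Our upper bounds use the model only through the following criterion. Let $\PP_d$ be the space of polynomials in $x$ of degree at most $d$. Throughout, $d\ge2$.

\begin{definition}[Interaction Criterion]\label{DefCrit}
The interaction criterion of order $d$ has two parts.
\begin{itemize}
\item[(A)] For all $t\ge1$ and $P\in\PP_d$, we have $\E_{p_t}P=\E_{\hat p_t}P$.
\item[(B)] We have $m=0$, and there are constants $\beta,\gamma\ge0$ and random variables $S_t$, determined by generations $0,\dots,t$, such that for all $t\ge1$
\[
\HH[p_t]\le S_t\le\HH[p_t]+\beta,\qquad \E_tS_{t+1}\le S_t-\E_tG_{t+1}+\gamma ,
\]
where $G_{t+1}=\sup_{P\in\PP_d}\big(\E_{\hat p_{t+1}}P-\log\E_{p_t}e^{P}\big)$.
\end{itemize}
\end{definition}

\noindent Part~A is what we mean by freely learned interactions. It is the stationarity condition for their coefficients. In part~B, $G_{t+1}$ is the log-likelihood gained by refitting only these coefficients. Part~B turns this gain into a loss of entropy, and we will derive it from the entropy sum. Secs.~\ref{SecBM} and \ref{SecMix} verify the criterion for concrete models. Secs.~\ref{SecPair} and \ref{SecHigh} derive its consequences.

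\section{Boltzmann Machines}\label{SecBM}

\begin{definition}[Boltzmann Machines]
The Boltzmann machines of order $d$ form the closure $\BB_d$ of the set of distributions $p(x)\propto e^{P(x)}$ on $\{0,1\}^D$ with $P\in\PP_d$.
\end{definition}

\noindent We use a classical fact \citep[Sec.~3]{CS}. For every distribution $\nu$, the set $\BB_d$ contains exactly one distribution $\Pi_d\nu$ with the same moments as $\nu$ up to order $d$, and
\begin{equation}\label{EqnML}
\HH_d[\nu]:=\HH[\Pi_d\nu]=-\E_\nu\log\Pi_d\nu=\min_{p\in\BB_d}\big(-\E_\nu\log p\big)\ \ge\ \HH[\nu].
\end{equation}
This is the entropy sum (\ref{EqnSum}) for a model without latents. It shows that $\HH_d$ is concave and nonnegative, and that it depends only on the moments of $\nu$ up to order $d$. If $p\in\BB_d$ and $P\in\PP_d$, then $pe^P/\E_pe^P\in\BB_d$. Hence
\begin{equation}\label{EqnTilt}
\HH_d[\nu]\le-\E_\nu\log p-\big(\E_\nu P-\log\E_pe^P\big).
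\end{equation}

\begin{proposition}[Boltzmann Machines]\label{PropBM}
Maximum likelihood training, $p_t=\Pi_d\hat p_t$, satisfies part~A of the criterion. For $m=0$ it satisfies part~B with $\beta=\gamma=0$. For all $m$, $p^*$ and $t\ge1$,
\begin{equation}\label{EqnLower}
h_t\ge\HH[p^*]-\frac{2D^d\log(N+1)}{M_t}.
\end{equation}
\end{proposition}

\begin{proof}
Part~A holds by the definition of $\Pi_d$. For part~B take $S_t=\HH[p_t]$, apply (\ref{EqnTilt}) with $\nu=\hat p_{t+1}$ and $p=p_t$, and use $\E_t\hat p_{t+1}=p_t$.

For (\ref{EqnLower}) we use the sum of maximized likelihoods of \citet{Shtarkov}. By (\ref{EqnML}), the maximized likelihood of the data set $X$ of generation $t+1$ is $L(X)=e^{-N\HH[p_{t+1}]}$. The fitted model depends on $X$ only through the counts of the at most $D^d$ nonconstant multilinear monomials, and each count lies in $\{0,\dots,N\}$. Data sets with the same counts contribute at most $1$ to $\sum_XL(X)$. Thus $\sum_XL(X)\le(N+1)^{D^d}$.

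Let $\mu$ be the conditional law of $X$. Jensen's inequality gives
\[
-N\,\E_t\HH[p_{t+1}]+m\HH[p^*]+(N-m)\HH[p_t]=\E_t\log\frac{L(X)}{\mu(X)}\le D^d\log(N+1).
\]
So $\Delta_t=\HH[p^*]-h_t$ satisfies $\Delta_0=0$ and $\Delta_{t+1}\le(1-m/N)\Delta_t+D^d\log(N+1)/N$. The claim follows from $N^{-1}\sum_{i<t}(1-m/N)^i\le\min\{t/N,1/m\}\le2/M_t$.
\end{proof}

\noindent Eqn.~\ref{EqnLower} is the second half of (\ref{EqnMainC}). It also gives the lower bound in (\ref{EqnMainB}). Indeed, for $m=0$, uniform $p^*$ and $D=\lfloor(N/(4t\log(N+1)))^{1/(d-1)}\rfloor$, it yields $h_t\ge(\log2-\frac12)D$.

Part~A holds far beyond $\BB_d$. Consider any model
\[
p_\Theta(z,x)\propto\exp\big(g_\omega(z,x)+P(x)\big),\qquad P\in\PP_d\ \text{learned},
\]
where $g_\omega$ is arbitrary, for instance a deep network or the energy of several hidden layers. The derivative of the ELBO with respect to the coefficient of a monomial is its data average minus its model average. Part~A therefore holds at every stationary point and for every variational family. It also holds for every limit of models along which these derivatives tend to zero.

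\section{Generative Models with Pairwise Interactions}\label{SecPair}

We first bound the entropy by prediction errors.

\begin{definition}[Prediction Errors]
For a distribution $p$ on $\{0,1\}^D$, let
\[
\xi_j(x)=x_j-\E_p[x_j\,|\,x_1,\dots,x_{j-1}],\qquad a_j(p)=\E_p|\xi_j|,\qquad a(p)=\sum_ja_j(p).
\]
For a positive semidefinite matrix $\Sigma$, let $w_j(\Sigma)=\min\{v^\top\Sigma v:\ v_j=1,\ v_i=0\text{ for }i>j\}$.
\end{definition}

\noindent The $w_j$ are the Cholesky pivots of $\Sigma$. Their product is $\det\Sigma$, and exactly $\operatorname{rank}\Sigma$ of them are nonzero. They do not change under $\Sigma\mapsto B\Sigma B^\top$ if $B$ is lower triangular with unit diagonal. If $\Sigma$ is the covariance of $p$, then $w_j\le\frac14$ is the mean squared error of the best affine prediction of $x_j$ from its predecessors.

The largest entropy of a distribution on $\{0,1,2,\dots\}$ with mean $v$ is the increasing concave function
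\[
f(v)=\log(1+v)+v\log(1+1/v)=\int_0^1\log(1+v/\sigma)\,d\sigma .
\]
A Bernoulli variable with parameter $\theta$ thus has entropy at most $f(\min\{\theta,1-\theta\})\le f(2\theta(1-\theta))$. Its mean absolute deviation is $2\theta(1-\theta)$, which is twice its variance. The chain rule and Jensen's inequality now give
\begin{equation}\label{EqnChain}
\HH[p]\le\sum_jf\big(a_j(p)\big),\qquad a_j(p)=2\,\E_p\xi_j^2\le2w_j(\Sigma).
\end{equation}

Write $\Sigma_t$ for the covariance of $p_t$. The next lemma also holds for real-valued observables with finite second moments. It rests on Wilks' formula for the expected determinant of a sample covariance \citep[see][]{Vaart}.

\begin{lemma}\label{LemDet}
Let $m=0$ and assume part~A of order $2$. Let $s<t$ and $u\ge0$, and let $B$ be a $D\times D$ matrix determined by generations $0,\dots,s$. Then
\[
\E_s\log\det(I+B\Sigma_tB^\top)\le e^{-u}\tr(B\Sigma_sB^\top)+\frac{Nu^2}{2(t-s)}.
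\]
\end{lemma}

\begin{proof}
Let $B_J$ consist of the rows of $B$ in a set $J$ of size $k$, and let $v=(1,B_Jx)\in\mathbb R^{k+1}$. Under any distribution of $x$ with covariance $\Sigma$,
\[
\det(B_J\Sigma B_J^\top)=\det\E\,vv^\top=\frac{\E\det(v_0,\dots,v_k)^2}{(k+1)!},
\]
where the $v_i$ are independent copies of $v$. By the Cauchy--Binet formula, the corresponding determinant for the empirical distribution of $N$ copies is $N^{-k-1}$ times a sum of $\binom N{k+1}$ such squares. Each generation therefore multiplies the expectation of this minor by
\[
\binom{N}{k+1}\frac{(k+1)!}{N^{k+1}}=\prod_{i=1}^k\Big(1-\frac iN\Big)_+\le e^{-k^2/(2N)}.
\]
We expand $\det(I+B\Sigma_tB^\top)$ into principal minors and use $\frac{(t-s)k^2}{2N}\ge uk-\frac{Nu^2}{2(t-s)}$. This gives
\[
\E_s\det(I+B\Sigma_tB^\top)\le e^{Nu^2/(2(t-s))}\det(I+e^{-u}B\Sigma_sB^\top).
\]
Conclude with Jensen's inequality and $\log\det(I+\Sigma)\le\tr\Sigma$.
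\end{proof}

\begin{proposition}[Pairwise Interactions]\label{PropPair}
Let $m=0$ and assume part~A of order $2$. Then for all $D$, $p^*$ and $t\ge1$,
\[
h_t\le\E\,\HH_2[p_t]\le17N/t .
\]
The first generation $T_*\ge1$ at which $p_t$ is a point mass satisfies $\E\,T_*\le29N$.
\end{proposition}

\begin{proof}
Define
\[
W_t=\E\sum_jw_j(\Sigma_t),\qquad \Psi_t(\tau)=\E\sum_j\log\big(1+w_j(\Sigma_t)/\tau\big).
\]
Let $s<t$. By Gram--Schmidt, there is a unit lower triangular $B$ for which $B\Sigma_sB^\top$ is diagonal with entries $w_j(\Sigma_s)$. The definition of the pivots gives
\[
w_j(I+B\Sigma_tB^\top/\tau)\ge1+w_j(B\Sigma_tB^\top)/\tau=1+w_j(\Sigma_t)/\tau .
\]
Lemma~\ref{LemDet}, applied to $B/\sqrt\tau$, therefore yields
\begin{equation}\label{EqnPsi}
\Psi_t(\tau)\le\frac{e^{-u}W_s}{\tau}+\frac{Nu^2}{2(t-s)}.
\end{equation}

We show $W_t\le6N/t$ by induction. For $t\ge1$, the matrix $\Sigma_t$ is the covariance of $N$ points, so its rank is below $N$. Hence $W_t\le N/4$, which settles $t\le24$. For $t\ge25$ take $s=\lfloor t/2\rfloor\ge12t/25$, so that $W_s\le12.5N/t$ and $2(t-s)\ge t$. With $u=\frac32+\log\frac1\tau$, Eqn.~\ref{EqnPsi} gives
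\begin{equation}\label{EqnPsiB}
\Psi_t(\tau)\le\frac Nt\Big(2.8+\big(\tfrac32+\log\tfrac1\tau\big)^2\Big),\qquad 0<\tau\le1 .
\end{equation}
Since $w\le\frac98\log(1+w)$ on $[0,\frac14]$, we obtain $W_t\le\frac98\Psi_t(1)\le6N/t$. This completes the induction.

Next apply (\ref{EqnChain}) to $\Pi_2p_t$, whose covariance is $\Sigma_t$. For $t\ge25$, Eqn.~\ref{EqnPsiB} gives
\[
\E\,\HH_2[p_t]\le\int_0^1\Psi_t(\sigma/2)\,d\sigma\le\frac Nt\Big(2.8+\big(\tfrac52+\log2\big)^2+1\Big)\le\frac{14N}t .
\]
For $t\le24$, note that a coordinate with $w_j=0$ is a function of its predecessors. Thus $\HH_2[p_t]\le N\log2\le17N/t$.

It remains to bound $T_*$. Suppose $t\ge1$ and $p_t$ is not a point mass. Then some $x_j$ has a mean $\mu\in[\frac1N,1-\frac1N]$, and by symmetry we may assume $\mu\le\frac12$. Let $\hat\mu$ be its mean under $\hat p_{t+1}$. We use (\ref{EqnTilt}) with $\nu=\hat p_{t+1}$, $p=\Pi_2p_t$ and $P=\theta x_j$, and optimize over $\theta$. Together with (\ref{EqnML}), this gives
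\[
\E_t\HH_2[p_{t+1}]\le\HH_2[p_t]-\E_t\kl(\hat\mu,\mu),
\]
where $\kl$ is the relative entropy of Bernoulli distributions.

By Taylor's theorem, $\kl(\hat\mu,\mu)\ge(\hat\mu-\mu)^2/(2(\hat\mu+\mu))$. Put $V=\mu(1-\mu)/N$. The binomial moments give $\E_t[(\hat\mu-\mu)^2(\hat\mu+\mu)]=V(\frac{1-2\mu}N+2\mu)\le3\mu V$. By Cauchy--Schwarz,
\[
\E_t\kl(\hat\mu,\mu)\ge\frac{V^2}{6\mu V}\ge\frac1{12N}.
\]
Summing over generations, $\sum_{s\ge t}\Pr(T_*>s)\le12N\,\E\,\HH_2[p_t]\le204N^2/t$. With $t=14N$ we obtain $\E\,T_*\le t+204N^2/t\le29N$.
\end{proof}

\noindent The order of $\E\,T_*$ cannot be improved. For one fair bit, the expected variance at generation $t$ is $\frac14(1-1/N)^t$, so $\Pr(T_*>t)\ge(1-1/N)^t$ and $\E\,T_*\ge N$. Optimality of the order $N/t$ is shown in Prop.~\ref{PropOpt}. Matching first moments alone is not enough, because for a model of $D$ independent bits with uniform $p^*$, $h_t$ is proportional to $D$.

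Under plain resampling, $N/t$ is the order of the number of original points that still have descendants \citep{Kingman}. Prop.~\ref{PropPair} says that a pairwise model keeps at most a constant number of nats for each of these, even though it can generate points it has never seen.

\section{Generative Models with Higher-Order Interactions}\label{SecHigh}

For general $d$ we need to know how much likelihood can be gained by fitting noise. Nothing is known about the shape of $p_t$, so the bound must hold for all distributions and all sample sizes. Let
\[
\psi(a)=\min\{a,\ a^d/N\}.
\]
Then $\psi(a)/a$ is nondecreasing, and $\psi(sa)\le s^d\psi(a)$ for $s\ge1$. For every $g\ge0$ with nondecreasing $g(a)/a$ and every integrable $Y\ge0$,
\begin{equation}\label{EqnJensen}
\E\,g(Y)\ge g(\E Y/2),
\end{equation}
because the event $\{Y\ge\E Y/2\}$ carries at least half of $\E Y$.

The polynomial constructed below has the form of the Hebbian energy of a dense associative memory, whose capacity for random patterns is of order $D^{d-1}$ \citep{BV,KH}. Correlating a point with centered data is the tracing idea behind fingerprinting codes \citep{Tardos,Dwork}. To handle arbitrary dependence among the observables, we center by conditional means and select the coordinates by stopping times.

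\begin{lemma}\label{LemPoly}
There are constants $\kappa,a_*>0$, depending only on $d$, for which the following holds with $\varphi(a)=\kappa\psi(a)\mathbf 1\{a\ge a_*\}$. Let $p$ be any distribution on $\{0,1\}^D$, and let $x^{(1)},\dots,x^{(N')}$ be $N'\le N$ independent samples of $p$. Then there are a number $\Gamma\ge\varphi(a(p))$ and a polynomial $P\in\PP_d$, which is a function of the samples, such that
\begin{align}
\E\,P(y)=0\quad\text{and}\quad\E\,e^{P(y)}&\le e^{\Gamma}&&\text{for every fixed }y\in\{0,1\}^D,\label{EqnNull}\\
\E\,P(x^{(n)})&\ge8\Gamma&&\text{for every }n\le N'.\label{EqnSignal}
\end{align}
\end{lemma}

\begin{proof}
If $a(p)<a_*$, take $P=0$ and $\Gamma=0$. So assume $a(p)\ge a_*$, with $a_*$ to be fixed below. Let $x\sim p$, $A_j=\sum_{i\le j}|\xi_i(x)|$ and $A=A_D$. By (\ref{EqnJensen}),
\[
\Lambda:=\E\,\psi(A)\ge\psi(a(p)/2).
\]

\emph{Overlaps.} For integers $b\ge1$ define
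\[
J_b=\{j:\ 2^b\le A_{j-1}<2^{b+1}\},\qquad \rho_b(x,y)=2^{-b-1}\sum_{j\in J_b}\xi_j(x)\,(2y_j-1).
\]
The function $\rho_b$ is affine in $y$. Since $|\xi_j|\le1$, the sum $\sum_{j\in J_b}|\xi_j|$ is at most $2^b+1\le2^{b+1}$, and it is at least $2^b-1$ if $A\ge2^{b+1}$. Moreover $\xi_j(x)(2x_j-1)=|\xi_j(x)|$. Hence
\begin{equation}\label{EqnRho}
|\rho_b(x,y)|\le1,\qquad\text{and}\qquad\rho_b(x,x)\ge\tfrac14\ \text{ if }A\ge2^{b+1}.
\end{equation}

Fix $y$ and $|\theta|\le\frac12$. Whether $j\in J_b$ is determined by $x_1,\dots,x_{j-1}$. Therefore the product $\prod_{j\in J_b}(1+\theta\xi_j(2y_j-1))$ is the final value of a martingale and has mean one. It equals one outside the event $E_b=\{A\ge2^b\}$, so it also has mean one given $E_b$. (We ignore all $b$ with $\Pr(E_b)=0$.) Using $1+v\ge e^{v-v^2}$ for $|v|\le\frac12$ and $\sum_{j\in J_b}\xi_j^2\le2^{b+1}$, we get
\[
\E\big[\exp\big(2^{b+1}(\theta\rho_b-\theta^2)\big)\,\big|\,E_b\big]\le1 .
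\]
For $u\in[0,1]$, Markov's inequality with $\theta=\pm u/2$ gives $\Pr(|\rho_b|\ge u\,|\,E_b)\le2e^{-2^bu^2/2}$. For $u>1$ this bound is trivial. Thus $Z_b=2^{b/2}|\rho_b(x,y)|$ satisfies
\begin{equation}\label{EqnTail}
\Pr(Z_b\ge z\,|\,E_b)\le2e^{-z^2/2}\qquad\text{for all }z\ge0 .
\end{equation}

\emph{The kernel.} Let $b_0\ge1$ be an integer to be chosen. Set
\[
Q(x,y)=\psi(2^b)\,\rho_b(x,y)^d\qquad\text{if }2^{b+1}\le A<2^{b+2}\text{ with }b\ge b_0,
\]
and $Q(x,y)=0$ if $A<2^{b_0+1}$. Then $Q(x,\cdot)\in\PP_d$. The event on which the index $b$ is used is contained in $E_b$. On this event, $|\rho_b|\le1$, $d\ge2$ and the definition of $\psi$ give
\[
|Q|\le2^{-b}\psi(2^b)Z_b^2\le Z_b^2,\qquad Q^2=2^{-bd}\psi(2^b)^2Z_b^{2d}\le\frac{\psi(2^b)Z_b^{2d}}N .
\]
Since $\psi(a/2)\le\psi(a)/2$, we have $\sum_b\psi(2^b)\Pr(E_b)\le2\Lambda$. By (\ref{EqnTail}), the means of $Z_b^2$ and $Z_b^{2d}e^{Z_b^2/4}$ given $E_b$ are bounded in terms of $d$ alone. Hence there is $K\ge1$, depending on $d$ but not on $b_0$, such that for every $y$
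\begin{equation}\label{EqnQ}
\E|Q(x,y)|\le K2^{-b_0}\Lambda,\qquad \E\big[Q(x,y)^2e^{|Q(x,y)|/4}\big]\le K\Lambda/N .
\end{equation}

Choose $b_0$ with $K2^{-b_0}\le16^{-d}/4$, and put $a_*=2^{b_0+3}$. Then $\psi(2^{b_0+1})\le\psi(a(p)/4)\le\Lambda/2$. By (\ref{EqnRho}), $Q(x,x)\ge16^{-d}\psi(A)$ whenever $A\ge2^{b_0+1}$. Consequently
\begin{equation}\label{EqnDiag}
\E\,Q(x,x)\ge16^{-d}\big(\Lambda-\psi(2^{b_0+1})\big)\ge16^{-d}\Lambda/2 .
\end{equation}

\emph{The polynomial.} Let $\bar Q(y)=\E\,Q(x,y)$, $\lambda=16^{-d}/(32K)$ and $\Gamma=K\lambda^2\Lambda$. Define
\[
P(y)=\lambda\sum_{n\le N'}\big(Q(x^{(n)},y)-\bar Q(y)\big).
\]
Clearly $\E\,P(y)=0$. From $\log v\le v-1$, $e^v-1-v\le v^2e^{|v|}$, $\lambda\le\frac14$ and (\ref{EqnQ}) we obtain
\[
\log\E\,e^{P(y)}\le N'\,\E\big[e^{\lambda Q(x,y)}-1-\lambda Q(x,y)\big]\le K\lambda^2\Lambda=\Gamma .
\]
In $\E\,P(x^{(n)})$, the terms of the other samples vanish by independence. By (\ref{EqnQ}) and (\ref{EqnDiag}),
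\[
\E\,P(x^{(n)})=\lambda\big(\E\,Q(x,x)-\E\,\bar Q(x)\big)\ge\lambda16^{-d}\Lambda/4=8\Gamma .
\]
Finally, $\Gamma\ge\kappa\psi(a(p))$ with $\kappa=2^{-d}K\lambda^2$.
\end{proof}

\noindent To pass from $a(p_t)$ to the entropy, let $D'=\min\{D,N\}$. Under part~A and for $t\ge1$, at most $D'$ of the $a_j(p_t)$ are nonzero. So (\ref{EqnChain}) and the concavity of $f$ give
\begin{equation}\label{EqnOmega}
\HH[p_t]\le D'f\big(a(p_t)/D'\big)\le\Omega\big(a(p_t)\big),\qquad \Omega(a):=a\big(1+\log(1+D'/a)\big).
\end{equation}
The function $\Omega$ is increasing and concave.

Because (\ref{EqnNull}) holds for every $y$, it can be averaged over a distribution other than $p$. This lets us measure the loss in an auxiliary Boltzmann machine, whatever model is actually trained.

\begin{proposition}[Necessary Amount of Real Data]\label{PropReal}
Assume part~A of order $d$, and let $H^*=\HH_d[p^*]\le D\log2$. There is a constant $K_d$ such that for all $T\ge1$
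\[
\frac1T\sum_{t=1}^Th_t\ \le\ \Omega\bigg(K_d\Big(1+(H^*M_T)^{1/d}+\frac{H^*M_T}N\Big)\bigg).
\]
In particular, the first implication in (\ref{EqnMainC}) holds.
\end{proposition}

\begin{proof}
Put $\alpha=m/N$ and $U_t=\HH_d[\frac12p_t+\frac12p^*]$. By part~A and induction, the expected moments of $p_t$ up to order $d$ are those of $p^*$. Concavity of $\HH_d$ thus gives $0\le\E\,U_t\le H^*$.

By part~A, $U_{t+1}=\HH_d[\nu]$ for $\nu=\frac12\hat p_{t+1}+\frac12p^*$. The conditional mean of $\nu$ is
\[
\bar\nu=\tfrac{1-\alpha}2\,p_t+\tfrac{1+\alpha}2\,p^* .
\]
The function $s\mapsto\HH_d[(1-s)p_t+sp^*]$ is concave and nonnegative, so its ratio to $s$ is nonincreasing. Comparing $s=\frac12$ with $s=\frac{1+\alpha}2$ yields $\HH_d[\bar\nu]\le(1+\alpha)U_t$. This bounds what the real data can contribute in one generation.

Now apply Lemma~\ref{LemPoly} to the $N-m$ samples of $p_t$, and use (\ref{EqnTilt}) with $p=\Pi_d\bar\nu$:
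\[
U_{t+1}\le-\E_\nu\log\Pi_d\bar\nu-\E_\nu P+\log\E_{\Pi_d\bar\nu}\,e^P .
\]
We take $\E_t$ of the three terms. The first has mean $\HH_d[\bar\nu]$ by (\ref{EqnML}). In $\E_\nu P$, the real samples and $p^*$ contribute mean zero by (\ref{EqnNull}). The samples of $p_t$ have total weight at least $\frac14$ in $\nu$, so $\E_\nu P$ has mean at least $2\Gamma$ by (\ref{EqnSignal}). The third term has mean at most $\Gamma$ by Jensen's inequality and (\ref{EqnNull}). Therefore
\[
\E_tU_{t+1}\le(1+\alpha)U_t-\varphi\big(a(p_t)\big).
\]
Summing over $t=1,\dots,T$ gives
\[
\frac1T\sum_{t=1}^T\E\,\varphi\big(a(p_t)\big)\le H^*\Big(\frac1T+\alpha\Big)=\frac{H^*M_T}N .
\]
By (\ref{EqnJensen}), the average $\bar a=\frac1T\sum_t\E\,a(p_t)$ satisfies $\varphi(\bar a/2)\le H^*M_T/N$. The definition of $\varphi$ then gives $\bar a\le K_d(1+(H^*M_T)^{1/d}+H^*M_T/N)$, and (\ref{EqnOmega}) proves the bound. If $D\to\infty$ and $M_T\ll\min\{N,D^{d-1}\}$, then $\bar a=o(D)$, and hence $\Omega(\bar a)=o(D)$.
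\end{proof}

\noindent This bound still involves the entropy $H^*$ available at the start. Part~B removes it.

\begin{proposition}[Dimension-Free Rate]\label{PropRate}
Let $d\ge3$, assume parts~A and B of order $d$, and put $\ell=1+\log(1+N)$. There is a constant $K_d$ such that for all $D$, all $p^*$ and $K_d\ell^2\le t\le N$,
\[
h_t\le K_d\,\ell^2\Big((N/t)^{\frac1{d-1}}+(N\gamma)^{\frac1d}+\gamma\Big)+\beta .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{LemPoly} and Jensen's inequality give $\E_sG_{s+1}\ge8\Gamma-\Gamma\ge\varphi(a(p_s))$. Let $u_s=\E S_s-\beta$ and $\bar a_s=\E\,a(p_s)$. By part~B, (\ref{EqnJensen}) and (\ref{EqnOmega}), for $s\ge1$,
\begin{equation}\label{EqnRec}
u_{s+1}\le u_s-\varphi(\bar a_s/2)+\gamma,\qquad u_s\le h_s\le\ell\max\{1,\bar a_s\}.
\end{equation}
Let $K=\max\{4,2a_*,8/\kappa\}$ and fix $t$ with $K\ell^2\le t\le N$. Put
\[
R=(N/t)^{\frac1{d-1}}+(N\gamma)^{\frac1d}+\gamma\ge1,\qquad u_*=K\ell^2R .
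\]

Suppose that $u_s\ge u_*$, and let $v=u_s/(2\ell)$. By (\ref{EqnRec}), $\bar a_s/2\ge v\ge K\ell R/2\ge a_*$, so $\varphi(\bar a_s/2)\ge\kappa\psi(v)$. The last two terms of $R$ ensure $\psi(v)\ge K\gamma/2$, and thus $\gamma\le\kappa\psi(v)/2$. The first term of $R$ and $d\ge3$ ensure
\[
v^{d-1}/N\ge(K\ell/2)^{d-1}/t\ge K\ell^2/t .
\]
Since $K\ell^2/t\le1$, it follows that $\psi(v)\ge vK\ell^2/t$. Therefore
\[
u_{s+1}\le u_s-\tfrac\kappa2\psi(v)\le u_s\Big(1-\frac{\kappa K\ell}{4t}\Big)\le u_s\,e^{-2\ell/t}.
\]

We have $u_1\le h_1\le N\log2$. If $u_s\ge u_*$ held for all $1\le s\le t$, we would get $u_t\le Ne^{-\ell}<1$, which is a contradiction. So the sequence falls below $u_*$ by generation $t$. Below $u_*$ it rises by at most $\gamma$ per step, and otherwise it decreases. Hence $u_t\le u_*+\gamma$, and $h_t\le u_t+\beta\le2K\ell^2R+\beta$.
\end{proof}

\noindent Together with Props.~\ref{PropBM} and \ref{PropPair}, this proves (\ref{EqnMainB}). The next proposition shows that (\ref{EqnMainA}) is optimal up to its constant. Since $\lfloor d/2\rfloor<d-1$ for $d\ge3$, it also shows that Prop.~\ref{PropRate} fails without part~B. The exponent $1/(d-1)$ does not follow from moment matching alone.

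\begin{proposition}[Limits of Part A]\label{PropOpt}
Let $m=0$, and let $N/t$ exceed a constant depending on $d$. Consider the procedure with $p_t=\Pi_d\hat p_t$ and $p_s=\hat p_s$ for all other $s\ge1$, which satisfies part~A. For suitable $D$ and $p^*$, and a constant $\kappa_d>0$,
\[
h_t\ge\kappa_2\,\frac Nt\quad\text{if }d=2,\qquad h_t\ge\kappa_d\Big(\frac{N/t}{\log(N/t)}\Big)^{1/\lfloor d/2\rfloor}\quad\text{if }d\ge3 .
\]
\end{proposition}

\begin{proof}
Let $d=2$ and code $x$ as $y=(1,2x_1-1,\dots,2x_D-1)$. We first claim that $\HH_2[\nu]\ge D/2$ whenever $V=\E_\nu yy^\top-I$ has operator norm at most $\frac14$.

Let $R=I+\sin(\pi V/2)$, with the sine taken entrywise. The operator norm is submultiplicative for entrywise products, so $\|R-I\|\le\sinh(\pi/8)<\frac12$. Let $(g_0,\dots,g_D)\sim\NN(0,R)$. By the arcsine formula for Gaussian signs, $y_j=\sign(g_0g_j)$ has the same moments up to order two as under $\nu$. Write $g=g'+\epsilon/\sqrt2$ with independent $g'\sim\NN(0,R-I/2)$ and $\epsilon\sim\NN(0,I)$. Given $g'$ and $\epsilon_0$, the signs $y_1,\dots,y_D$ are independent. The conditional probability of $y_j=1$ is uniformly distributed on $[0,1]$, so each sign has mean conditional entropy $\frac12$. This proves the claim.

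Now let $p^*$ be uniform. Then $\hat p_t$ puts weights $\omega_n$ on the $N$ points of the first generation. The weights are independent of these points, and $\E\sum_n\omega_n^2=1-(1-1/N)^t\le t/N$. With probability at least $\frac12$ we have $\sum_n\omega_n^2\le2t/N$, and then the weights not exceeding $4t/N$ have total mass at least $\frac12$. Normalize these to a distribution $\nu$, whose weights are at most $8t/N$.

Given the weights, Bernstein's inequality and a $\frac14$-net of the sphere \citep[Secs.~2.8 and 4.4]{Vershynin} yield $\Pr(\|V\|>\frac14)\le2\cdot9^{D+1}e^{-\kappa'N/t}$ for an absolute constant $\kappa'>0$. This is at most $\frac12$ if $D$ is a small multiple of $N/t$. By concavity, $\HH_2[\hat p_t]\ge\frac12\HH_2[\nu]$. Hence $h_t\ge D/16$.

Let $d\ge3$. If $D>d$ and $D+1$ is a power of two, there is a multiset of $k=2(D+1)^{\lfloor d/2\rfloor}$ points whose coordinates are $d$-wise independent fair bits \citep{ABI}. Let $p^*$ be uniform on this multiset, so that $\HH_d[p^*]=D\log2$. The mass $\omega_s$ of an atom under $\hat p_s$ starts at $\omega_0\ge1/k$. For $s<t$ and $\lambda>0$, binomial sampling gives
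\[
\E_se^{-\lambda\omega_{s+1}}\le\exp\big(-N\omega_s(1-e^{-\lambda/N})\big)\le\exp\Big(-\frac{\omega_s}{1/\lambda+1/N}\Big).
\]
Iterating with $\lambda=N/(2t)$, we obtain $\Pr(\omega_t\le\omega_0/2)\le e^{-N/(12kt)}$. Choose the largest admissible $D$ with $12k\log(2k)\le N/t$. Then $\hat p_t\ge p^*/2$ pointwise with probability at least $\frac12$. By concavity, $h_t\ge\frac14D\log2$.
\end{proof}

\section{Mixture Models}\label{SecMix}

We now return to models with latents, for which the entropy sum (\ref{EqnSum}) provides part~B. The latent is a class $c\in\{1,\dots,C\}$ with prior probabilities $\pi_c$.

\subsection{Mixture of Boltzmann Machines}

\begin{definition}[Mixture of Boltzmann Machines]
The model is $p_\Theta(c,x)=\pi_c\,p(x\,|\,c)$ with $p(\cdot\,|\,c)\in\BB_d$. Given variational distributions, let $\nu_c$ be the distribution that weights $x^{(n)}$ in proportion to $q^{(n)}_\Phi(c)$. The \emph{M-step} sets $\pi_c=\bar q_\Phi(c)$ and, if $\pi_c>0$, sets $p(\cdot\,|\,c)=\Pi_d\nu_c$. For $1\le C'\le C$, the \emph{E-step with $C'$ classes} sets $q^{(n)}_\Phi$ to the posterior conditioned on its $C'$ most probable classes \citep{Lucke}.
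\end{definition}

\noindent Exact EM is the case $C'=C$, and hard assignment is the case $C'=1$. The M-step maximizes the ELBO over $\Theta$. The E-step maximizes it over variational distributions supported on at most $C'$ classes. The M-step equations are the stationarity conditions for $\Theta$, extended to the boundary of the model. In particular, they hold at every stationary point of the ELBO.

\begin{proposition}[Mixture of Boltzmann Machines]\label{PropMix}
If the M-step equations hold at the end of training, for any variational distributions, then part~A holds. Suppose in addition that $m=0$ and that each generation after the first runs EM with $C'$ classes for at least one iteration, starting from the parameters of its predecessor. Then part~B holds with $\beta=\log C$ and $\gamma=\log C'$.
\end{proposition}

\begin{proof}
Each $\Pi_d\nu_c$ has the moments of $\nu_c$, and $\sum_c\pi_c\nu_c$ is the empirical distribution. This gives part~A.

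Let $S_t=\HH[\pi]+\sum_c\pi_c\HH[p(\cdot\,|\,c)]$ be the joint entropy at generation $t$. Then $\HH[p_t]\le S_t\le\HH[p_t]+\log C$. After the last M-step of generation $t+1$,
\[
\FF(\Phi_{t+1},\Theta_{t+1})=\frac1N\sum_n\HH[q^{(n)}_{\Phi_{t+1}}]-S_{t+1}\le\log C'-S_{t+1}.
\]
The equality is the entropy sum for mixtures of \citet[Prop.~4]{Warnken}. It follows, also on the boundary, by applying (\ref{EqnML}) to each $\nu_c$.

Let $\Phi'$ be the result of the first E-step. Then $\FF(\Phi',\Theta_t)\ge\frac1N\sum_n\max_c\log p_{\Theta_t}(c,x^{(n)})$, and therefore $\E_t\FF(\Phi',\Theta_t)\ge-S_t$. For $P\in\PP_d$, the distribution $p_{\Theta_t}(c,x)e^{P(x)}/\E_{p_t}e^P$ is again a mixture of Boltzmann machines. Its ELBO at $\Phi'$ is $\FF(\Phi',\Theta_t)+\E_{\hat p_{t+1}}P-\log\E_{p_t}e^P$. The first M-step does at least as well, and later steps do not lower the ELBO. Thus
\[
\log C'-S_{t+1}\ge\FF(\Phi',\Theta_t)+G_{t+1}.
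\]
Taking $\E_t$ gives part~B.
\end{proof}

\noindent Props.~\ref{PropPair} and \ref{PropReal} therefore apply at arbitrary stationary points, including saddle points, with constants that do not depend on $C$. For $d\ge3$ and hard assignments, Prop.~\ref{PropRate} gives the same upper bound as for a single Boltzmann machine, plus $\log C$.

\subsection{Mixture of Gaussians}

For real-valued data, a counterpart of the discrete entropy is the information visible at noise level $\tau>0$,
\[
I_\tau[p]=\HH[p*\NN(0,\tau I)]-\HH[\NN(0,\tau I)].
\]

\begin{proposition}[Mixture of Gaussians]
Let $m=0$, and let $p^*$ have finite covariance $\Sigma_0$. Suppose each generation is a Gaussian mixture with full covariance matrices, taken at a stationary point of the ELBO or after an M-step. Then, for any number of components and any variational family,
\[
\E\,I_\tau[p_t]\le\frac12+\frac N{4t}\log^2\Big(1+\frac{\tr\Sigma_0}\tau\Big).
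\]
\end{proposition}

\begin{proof}
Component $c$ has weight $\bar q_\Phi(c)$ and the mean and covariance of $\nu_c$, so part~A of order $2$ holds. Gaussians maximize entropy at fixed covariance, which gives $I_\tau[p_t]\le\frac12\log\det(I+\Sigma_t/\tau)$. Apply Lemma~\ref{LemDet} with $s=0$, $B=I/\sqrt\tau$ and $u=\log(1+\tr\Sigma_0/\tau)$.
\end{proof}

\section{Discussion}

An entropy sum describes a model at one stationary point. Applied across generations, it turns overfitting into a loss of entropy, and Lemma~\ref{LemPoly} shows that some overfitting is unavoidable for every data distribution with large enough prediction error. For Boltzmann machines, the resulting bounds determine the worst-case rate of collapse, and the amount of real data that prevents it, up to logarithmic factors. For pairwise interactions, the entropy bound and the collapse time are optimal up to constants within the class of all moment-matching models.

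Collapse can be hard to see in low-order statistics. Without real data, the expectation of any fixed monomial of degree at most $d$ moves by only $O(\sqrt{t/N})$ in $t$ generations. Yet for large $D$ and $N\ge D^{d-1}$, the entropy per observable is already small on average once $t$ is a large multiple of $N/D^{d-1}$. Each single marginal is then still accurate.

Several questions remain open. We do not know whether the logarithmic factors in (\ref{EqnMainB}) and (\ref{EqnMainC}) are necessary, or whether Prop.~\ref{PropReal} holds for Boltzmann machines at each generation and not only on average. For mixtures with soft assignments, Prop.~\ref{PropRate} leaves a term $(N\log C')^{1/d}$, which may be an artifact of the proof. The criterion also requires the interactions to be fitted exactly, so it excludes weight decay on their coefficients. Finally, sigmoid belief nets, probabilistic PCA and autoregressive models do not in general match all second moments, and they are not covered. In directed models, the conditional entropies in (\ref{EqnSum}) are averaged over the aggregate posterior, whereas new data are generated from the prior. Controlling this difference appears to be the main obstacle to a similar law for sigmoid belief nets.

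\end{document}
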